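\documentclass[onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Global Tuning Problem for Linear MPC Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm can decide, given a linear plant with mixed polyhedral state-input constraints, whether some choice of horizon, quadratic state and input weights, and polyhedral terminal set makes model predictive control asymptotically stabilizing on the whole set of admissible states. Nor can an algorithm always find such a tuning when one exists, even if one of two explicit horizon-one tunings is guaranteed to work. Both results hold for a fixed plant with twelve states and nine inputs. In every instance used, the set of admissible states is unbounded and invariant, and an explicit continuous piecewise-affine feedback stabilizes the plant on it. We also give a four-state plant, constrained only by a box on its two inputs, that bounded feedback stabilizes globally but no such tuning does.
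\end{abstract}

\section{Introduction}

In model predictive control (MPC), the plant and its constraints are given, and the designer chooses the horizon, the weights, and the terminal set. Much of the theory concerns how to make this choice. Terminal ingredients give stability on the set of states that can reach the terminal set \cite{Mayne}. Long horizons cover compact subsets of the interior of the viability kernel \cite{Boccia}, and inverse optimality reproduces a given linear controller near the origin \cite{Zanon}. For marginally stable or marginally unstable plants with bounded inputs, global results use a horizon that depends on the initial state \cite{Zheng} or, in the marginally stable case, a nonquadratic terminal cost \cite{Kim}.

L\"ofberg recently proved that global asymptotic stability of a \emph{given} linear MPC loop is undecidable \cite{Lofberg}. As he points out, this leaves design untouched. A designer has no need to analyze every controller and needs only one that works. We ask whether such a controller can be found algorithmically.

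An \emph{instance} consists of a rational plant $x^+=Fx+Gu$ and a rational polyhedron $\Z$ containing $(0,0)$. An input $u$ is \emph{admissible} at $x$ if $(x,u)\in\Z$, and $\X$ is the set of states that have an admissible input. A \emph{tuning} consists of a horizon $N\ge1$, real matrices $Q_1,\ldots,Q_N\succeq0$ and $R_0,\ldots,R_{N-1}\succ0$, and a polyhedron $\X_f\ni0$, possibly the whole space. At the state $x$, the controller applies the first input of the unique solution of
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\bu}\quad&\sum_{t=0}^{N-1}\bigl(u_t^\T R_tu_t+x_{t+1}^\T Q_{t+1}x_{t+1}\bigr),\\
\text{subject to}\quad&x_0=x,\qquad x_N\in\X_f,\\
&x_{t+1}=Fx_t+Gu_t,\quad(x_t,u_t)\in\Z,\qquad t=0,\ldots,N-1.
\end{align}
\end{subequations}
We call $\bu=(u_0,\ldots,u_{N-1})$ a \emph{plan}. The usual formulation has $R_t=R$, $Q_t=Q$ for $t<N$, and $Q_N=P$. A tuning is \emph{globally stabilizing} if \eqref{eq:mpc} is feasible on all of $\X$, every closed-loop trajectory from $\X$ stays in $\X$ and tends to the origin, and the origin is Lyapunov stable. The \emph{global tuning problem} asks whether an instance has such a tuning.

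Our main result is that this problem is undecidable. Moreover, no algorithm returns a globally stabilizing tuning for every instance that has one. The plant is fixed, and every instance in the proof is stabilized on $\X$ by an explicit continuous piecewise-affine (PWA) feedback. The obstruction therefore lies in the form of the controller \eqref{eq:mpc}. Along the way, we show that this form can fail for every tuning even when the only constraint is an input box.

Throughout, $\|\cdot\|$ is the maximum norm, $\dist$ is the corresponding distance, and $\sat$ is componentwise saturation to $[-1,1]$. We write $S_\theta(v)=(v-\theta)_+-(-v-\theta)_+$ for componentwise soft thresholding.

\section{A known undecidable problem}

Stability is undecidable for saturated linear systems and continuous PWA maps \cite{BBKT}, for polynomial vector fields \cite{Korda,Shevchenko}, and for linear MPC \cite{Lofberg}. All of these results concern the analysis of a given system. Static output-feedback design is NP-hard \cite{LofbergSOF}, but it is decidable by quantifier elimination.

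Undecidability of analysis does not carry over to design. In the predicted-state construction of \cite{Lofberg}, a large terminal weight stabilizes every instance. In the hard-input construction the plant is nilpotent, so zero state weights suffice. A reduction for the tuning problem must make the controller compute \emph{whatever} weights are chosen, and it must keep a long horizon from planning a way out of the computation.

We start from two-counter machines. Such a machine has instructions $1,\ldots,r$. Instruction $r$ halts. Each other instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. The machine starts at instruction $1$ with both counters zero.

\begin{theorem}[Counter-machine source \cite{Minsky,Rogers}]\label{thm:source}
(a) No algorithm decides whether a two-counter machine halts.

(b) No algorithm, given two such machines of which at least one does not halt, always selects one that does not halt.
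\end{theorem}

Part (b) is the existence of two disjoint, recursively enumerable, recursively inseparable sets, combined with Minsky's simulation of Turing machines.

We encode a machine $M$ by a PWA map, as in \cite{KCG,BBKT}, and add a sign. The configuration with instruction $q$ and counters $n_1,n_2$ is represented by either of the points $(\pm q,2^{-n_1},2^{-n_2})$. Let $\mathcal K_M$ be the union of the disjoint boxes
\[
\{\sigma q\}\times I_1\times I_2,\qquad \sigma=\pm1,\quad 1\le q\le r,\quad I_1,I_2\in\bigl\{[0,\tfrac12],\{1\}\bigr\}.
\]
Define $f_M:\mathcal K_M\to[-r,r]\times[0,1]^2$ as follows. On a box with $q<r$, it is the affine map that executes instruction $q$ and keeps the sign. Here $\{1\}$ means a zero counter, an increment halves a coordinate, and a decrement doubles it. On a box with $q=r$, it is the constant $(-\sigma,1,1)$, so the machine restarts with the opposite sign. An orbit is \emph{balanced} if it stays in $\mathcal K_M$ forever and the partial sums of its first coordinate are bounded.

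\begin{lemma}[Balanced orbits]\label{lem:balanced}
The map $f_M$ has a balanced orbit if and only if $M$ halts.
\end{lemma}

\begin{proof}
If $M$ halts, the orbit of $(1,1,1)$ is periodic. One period consists of the same run with both signs, so its sum is zero. If $M$ does not halt, any orbit restarts at most once. Along an infinite orbit, the first coordinate then has eventually constant sign and modulus at least one.
\end{proof}

\section{A stabilizable plant that no tuning stabilizes}

We first isolate the mechanism that restricts the choice of tuning. It already appears under an input box.

\begin{theorem}[Failure of every tuning under an input box]\label{thm:box}
The plant
\begin{align*}
y_1^+&=y_1+y_2+\tfrac12(u^{(1)}-u^{(2)}),&y_2^+&=y_2+y_3,\\
y_3^+&=y_3+y_4,&y_4^+&=y_4+\tfrac12(u^{(1)}+u^{(2)}),
\end{align*}
with the sole constraint $u\in[-1,1]^2$, is globally asymptotically stabilized by a continuous admissible feedback. It has no globally stabilizing tuning.
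\end{theorem}

The proof is given at the end of the section. We develop it for a larger class that also contains the instances of Section~\ref{sec:main}. A \emph{chain instance} has state $x=(y,\zeta)$, where $y\in\R^4$ obeys
\begin{equation}\label{eq:chain}
y_1^+=y_1+y_2+a,\quad y_2^+=y_2+y_3+a',\quad y_3^+=y_3+y_4,\quad y_4^+=y_4+b.
\end{equation}
Here $a,a',b$ are components of $u$, and $a'$ and $\zeta$ may be absent. We require that $\zeta^+$ depends on neither $y$ nor $a$, that $\Z$ does not involve $y$, and that $\|u\|\le1$ and $\|\zeta^+-\zeta\|\le2$ on $\Z$.

\subsection{Overshoot under one-sided control}

Saturated linear feedback cannot globally stabilize three or more integrators, because successive overshoots grow \cite{Fuller,SussmannYang}. We need a version of this phenomenon in which only the sign of the input is known.

\begin{lemma}[Persistent overshoot]\label{lem:overshoot}
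Let $K\ge1$, $|\nu|\le K$, and $A=10^4K^2$. Consider sequences satisfying
\begin{equation}\label{eq:eta}
\begin{aligned}
\eta_1^+&=\eta_1+\eta_2+\delta_1,&\qquad\eta_2^+&=\eta_2+\eta_3+\delta_2,\\
\eta_3^+&=\eta_3+\eta_4+\nu b,&\eta_4^+&=\eta_4+b,
\end{aligned}
\end{equation}
with $|\delta_1|,|\delta_2|\le K$ and $|b|\le1$. Suppose that $\eta_1b\le0$ whenever $|\eta_1|>K$. If at some time
\begin{equation}\label{eq:launch}
\eta_1>K,\qquad\eta_2,\eta_3\ge\tfrac32A,\qquad\eta_4\ge-1,
\end{equation}
then $|\eta_1|>K$ at infinitely many times.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:launch} holds and that there is a first later time at which $\eta_1\le K$. We show that $-\eta$ satisfies \eqref{eq:launch} one step after that time. The lemma then follows by symmetry and induction.

Before that time, $b\le0$. While $\eta_4>0$, the coordinate $\eta_3$ can decrease only at steps with $\eta_4<K$. The values $|b|$ at these steps sum to at most $K+1$, so $\eta_3$ loses at most $K(K+1)\le A/2$. Hence $\eta_2$ and $\eta_1$ increase during this phase, and we reach a time at which
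\[
\eta_1>K,\qquad\eta_2,\eta_3\ge A,\qquad-1\le\eta_4\le0.
\]
Call this time $0$, and let $T$ be the first later time with $\eta_1\le K$.

For $0\le j\le T$, put $s_j=-\eta_4(j)$ and $\theta_j=\sum_{l<j}s_l$. The sequence $s_j$ is nonnegative and has increments in $[0,1]$. Therefore $\theta_j/j$ is nondecreasing and $s_j-s_0\le1+\sqrt{2\theta_j}$. We have
\[
\eta_3(j)=\eta_3(0)-\theta_j-\nu(s_j-s_0),\qquad K\sqrt{2\theta_j}\le\theta_j/100+50K^2.
\]
By the choice of $A$, both $\eta_3(j)$ and $\eta_3(j)+\delta_2(j)$ lie in
\begin{equation}\label{eq:interval}
\bigl[\,0.99\,\eta_3(0)-1.01\,\theta_j,\ 1.01\,\eta_3(0)-0.99\,\theta_j\,\bigr].
\end{equation}
Summing the first two equations of \eqref{eq:eta} gives
\[
0>\eta_1(T)-\eta_1(0)\ge0.99\,T\eta_2(0)+\sum_{j<T}(T-1-j)\bigl(\eta_3(j)+\delta_2(j)\bigr).
\]
Consequently,
\begin{equation}\label{eq:moment}
\Sigma\coloneqq\sum_{j<T}(T-1-j)\theta_j\ge0.98\Bigl(T\eta_2(0)+\tbinom T2\eta_3(0)\Bigr).
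\end{equation}
In particular, $T\ge3$.

We now bound $\Sigma$ from above in two ways, using $\sum_{j<T}j(T-1-j)=\binom T3$. First, $\theta_j\le j\theta_T/T$ gives $\Sigma\le\frac13\binom T2\theta_T$. Second, Chebyshev's sum inequality with weights $j$, applied to the nondecreasing sequence $\theta_j/j$ and the decreasing sequence $T-1-j$, gives $\Sigma\le\frac{T-2}3\sum_{j<T}\theta_j$. With \eqref{eq:moment}, these yield
\[
\theta_T\ge2.94\,\eta_3(0),\qquad\sum_{j<T}\theta_j\ge2.94\bigl(\eta_2(0)+\tfrac T2\eta_3(0)\bigr).
\]
The upper bound in \eqref{eq:interval} now gives $\eta_3(T)\le-1.9A$ and
\[
\eta_2(T)\le\eta_2(0)+1.01\,T\eta_3(0)-0.99\sum_{j<T}\theta_j\le-1.9A.
\]
Also $\eta_1(T)\le K$ and $\eta_4(T)\le0$. After one more step, with any $|b|\le1$, the vector $-\eta$ satisfies \eqref{eq:launch}.
\end{proof}

\subsection{The controller at remote states}

Fix a chain instance and a tuning that is feasible on $\X$. Let $e$ be the unit vector of the coordinate $y_1$, so that $Fe=e$, and write $x=y_1e+\bar x$. Up to a term independent of the plan, the objective of \eqref{eq:mpc} is $\bu^\T H\bu+2\bu^\T Lx$ for suitable matrices $H=H^\T$ and $L$. Define
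\[
\ell(\bu)=\bu^\T Le=\sum_{t=1}^Ne^\T Q_t(x_t-F^tx).
\]
Let $\beta$ be the coefficient of $b_0$ in $\ell$. The coefficient of $a_t$ is
\[
\pi_t=\sum_{s=t+1}^Ne^\T Q_se\ge0,
\]
and we set $\pi_N=0$. A state is \emph{$\Gamma$-remote} if $y_1\ge\Gamma(1+\|\bar x\|)$.

\begin{lemma}[Remote states]\label{lem:remote}
(a) For every $\gamma>0$ there is $\Gamma>0$ with the following property. If $\bu$ is optimal at a $\Gamma$-remote state, then no feasible plan $\hat\bu\ne\bu$ satisfies $\ell(\bu-\hat\bu)\ge\gamma\|\bu-\hat\bu\|$.

(b) For every $\Gamma>0$ and $\zeta_0$ there is $Y$ with the following property. If an admissible trajectory starts at $y=(Y,0,2,0)$, $\zeta=\zeta_0$, and has $b=0$ at all times before $k$, then its state at time $k$ is $\Gamma$-remote.
\end{lemma}

\begin{proof}
(a) Optimality gives
\[
2y_1\,\ell(\bu-\hat\bu)\le-(\bu-\hat\bu)^\T\bigl(H(\bu+\hat\bu)+2L\bar x\bigr)\le C(1+\|\bar x\|)\,\|\bu-\hat\bu\|.
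\]
Here $C$ is independent of $x$ because feasible plans are bounded. Take $\Gamma>C/(2\gamma)$.

(b) At time $k$ we have $y_4=0$, $y_3=2$, $k\le y_2\le3k$, and $\|\zeta\|\le\|\zeta_0\|+2k$, while $y_1\ge Y+k(k-3)/2$.
\end{proof}

\begin{proposition}[Necessary conditions on the tuning]\label{prop:necessary}
Let a tuning of a chain instance be globally stabilizing.

(a) The set $\X_f$ is invariant under translations of $y$, and $\pi_0>0$.

(b) Let $\X_0\subseteq\X$ contain $\R^4\times\{0\}$ and every successor $Fx+Gu$ with $(x,u)\in\Z$. Suppose that, at every state of $\X_0$, a feasible plan remains feasible when $b_0$ is replaced by zero. Then $\beta=0$.
\end{proposition}

\begin{proof}
(a) Every state $(y,0)$ belongs to $\X$. A feasible plan from it ends within a fixed distance of $F^N(y,0)$. Since $F$ maps $\R^4\times\{0\}$ onto itself, this subspace lies in the recession cone of $\X_f$. If $\pi_0=0$, then $Q_te=0$ for all $t$. The zero plan is then optimal at $x=e$, which is a nonzero closed-loop equilibrium.

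(b) Let $B(x)$ be the component of $Lx$ that multiplies $b_0$. Compare the optimal plan with the one in which $b_0$ is replaced by zero. This gives $b_0B(x)\le D|b_0|$ on $\X_0$ for some constant $D$. Thus the applied input satisfies $bB(x)\le0$ whenever $|B(x)|>D$.

Suppose that $\beta\ne0$, and write
\[
\eta_1=B(x)/\beta=y_1+\nu y_2+\nu'y_3+\nu''y_4+\chi^\T\zeta.
\]
Put $\eta_2=y_2+\nu y_3+\nu'y_4$, $\eta_3=y_3+\nu y_4$, and $\eta_4=y_4$. The inputs and the increments of $\zeta$ are bounded, so $\eta$ satisfies \eqref{eq:eta} for some $K\ge\max\{1,|\nu|,D/|\beta|\}$. Every initial value of $\eta$ is attained with $\zeta=0$.

If $\beta>0$, Lemma~\ref{lem:overshoot} gives a trajectory that does not converge to the origin. If $\beta<0$, then $b\ge0$ whenever $\eta_1>K$, so the region $\min_j\eta_j>K$ is forward invariant. Both cases are contradictions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
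The plant is controllable and its eigenvalues equal one. Every stabilizable discrete-time linear plant with spectral radius at most one is globally asymptotically stabilized by continuous feedback of arbitrarily small amplitude \cite{YSS}. This proves the first claim.

Use the input coordinates $a=(u^{(1)}-u^{(2)})/2$ and $b=(u^{(1)}+u^{(2)})/2$. This change preserves the class of tunings and gives a chain instance with the constraint $|a|+|b|\le1$. Suppose that a tuning is globally stabilizing. Proposition~\ref{prop:necessary} gives $\X_f=\R^4$, $\pi_0>0$, and $\beta=0$.

Replacing $(a_0,b_0)$ by $(a_0-|b_0|,0)$ preserves feasibility. It moves the plan by $|b_0|$ and lowers $\ell$ by $\pi_0|b_0|$. By Lemma~\ref{lem:remote}(a), the controller applies $b=0$ at all $\Gamma$-remote states, for some $\Gamma$. By Lemma~\ref{lem:remote}(b), some trajectory is remote at all times, a contradiction.
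\end{proof}

\section{The MPC tuning problem is undecidable}\label{sec:main}

\begin{theorem}[Undecidability of tuning]\label{thm:main}
There are a fixed rational plant with twelve states and nine inputs and a computable family of rational polyhedra $\Z$ with the following properties.
\begin{enumerate}
\item[(i)] In every instance, $(0,0)$ is interior to $\Z$ and every admissible input leads back into $\X$. An explicit continuous PWA feedback is admissible and makes the origin asymptotically stable on all of $\X$.
\item[(ii)] No algorithm decides whether an instance has a globally stabilizing tuning. This holds even under the promise that either an explicit horizon-one tuning is globally stabilizing or no tuning is.
\item[(iii)] No algorithm returns a rational globally stabilizing tuning for every instance that has one. This holds even under the promise that at least one of two explicit horizon-one tunings is globally stabilizing.
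\end{enumerate}
The explicit tunings have $R=I$, a rational terminal weight $P\succ0$, and no terminal constraint.
\end{theorem}

Because of the promises, the theorem also applies if the designer is limited to constant positive-definite weights or to no terminal constraint. In the latter case the feasible set is $\X$ for every horizon, and our stability notion coincides with that of \cite{Lofberg}.

\begin{proof}
From four machines $M_1,\ldots,M_4$, Section~\ref{sec:construction} computes an instance and four horizon-one tunings $\mathcal T_1,\ldots,\mathcal T_4$. It also assigns to every tuning an \emph{index} in $\{1,2,3,4\}$, which is computable when the tuning is rational. Property (i) is Proposition~\ref{prop:feedback}. Propositions~\ref{prop:select} and~\ref{prop:stable} establish two implications:
\begin{itemize}
\item If a tuning of index $i$ is globally stabilizing, then $M_i$ does not halt.
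\item If $M_i$ does not halt, then $\mathcal T_i$ is globally stabilizing.
\end{itemize}

For (ii), take all four machines equal to $M$. If $M$ halts, no tuning is globally stabilizing. Otherwise $\mathcal T_1$ is. Theorem~\ref{thm:source}(a) applies.

For (iii), let at least one of $M,M'$ be nonhalting. Take $M_1=M$ and $M_2=M_3=M_4=M'$. Then $\mathcal T_1$ or $\mathcal T_2$ is globally stabilizing. The index of any globally stabilizing tuning selects a nonhalting machine, so Theorem~\ref{thm:source}(b) applies.
\end{proof}

\subsection{The construction}\label{sec:construction}

The input is $u=(a,a',b,c,v)$ with $c\in\R^4$ and $v\in\R^2$. The state is $x=(y,\xi,w)$, where $\xi=(d,z,m)\in\R\times\R^4\times\R^2$ and $w\in\R$. With $g=\frac1{16}(1,1,1,1)^\T$, the plant consists of \eqref{eq:chain} and
\begin{equation}\label{eq:plant}
d^+=b,\quad z^+=c,\quad m_1^+=m_1+g^\T c+v_1,\quad m_2^+=m_2-g^\T c+v_2,\quad w^+=0.
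\end{equation}

At remote states the controller tries to use the full range of $a$. We will shrink this range whenever $c$ departs from a prescribed function $\phi(z,m)$. The function $\phi$ runs the machines on the facets of the cube $[-1,1]^4$, where the input $b$ is disabled. The timers $m$ stop unbalanced orbits. The state $d$ rules out lookahead, and $w$ neutralizes the terminal set.

We first construct $\phi$. Let $r$ bound the instruction counts of the four machines, and put $\rho=1/(100(r+2))$. For $i\in\{1,\ldots,4\}$ and $\sigma=\pm1$, define an affine injection $\iota_{i\sigma}:\R^3\to\R^4$. The $i$th coordinate of $\iota_{i\sigma}(\omega)$ is $\sigma$, and the other three are
\[
-\tfrac\sigma3+\rho\omega_2,\qquad-\tfrac\sigma3+\rho\omega_3,\qquad-\tfrac\sigma3+\rho(\omega_1-\omega_2-\omega_3).
\]
For $\omega\in[-r,r]\times[0,1]^2$, these three lie within $0.01$ of $-\sigma/3$. Moreover,
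\begin{equation}\label{eq:sum}
g^\T\iota_{i\sigma}(\omega)=\rho\omega_1/16.
\end{equation}
Let $\mathcal L=\bigcup_{i,\sigma}\iota_{i\sigma}(\mathcal K_{M_i})$, a subset of the boundary of the cube. Put
\[
\tau(m)=\max\{0,-m_1,-m_2\},\qquad\Omega=[-1,1]\times[-1,1]^4\times[-1,\infty)^2.
\]

\begin{lemma}[Extension and convexification]\label{lem:phi}
One can compute rational continuous PWA functions $\phi(z,m)\in\R^4$ and $h(z,m)\in\R$ such that:
\begin{enumerate}
\item[(a)] $\phi(\iota_{i\sigma}(\omega),m)=\iota_{i\sigma}(f_{M_i}(\omega))$ for $\omega\in\mathcal K_{M_i}$ and $m\ge0$;
\item[(b)] $\|\phi(z,m)\|\le\bigl(1-8\dist(z,\mathcal L)-8\tau(m)\bigr)_+$;
\item[(c)] $\|c-\phi(z,m)\|+h(z,m)$ is jointly convex in $(c,z,m)$, and $h$ is nonnegative and bounded on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\mathcal L$ is a finite union of disjoint rational polytopes $\mathcal L_\alpha$. On each of them, (a) prescribes the restriction of a rational affine map $f_\alpha:\R^4\to\R^4$, with values of norm one. Let $C_0$ be a common rational Lipschitz constant of these maps. Choose a rational $C_1\ge8$ such that distinct pieces are more than $2/C_1$ apart. Define
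\[
\Phi(z,\tau)=\sum_\alpha S_{(C_0+C_1)\dist(z,\mathcal L_\alpha)+8\tau}\bigl(f_\alpha(z)\bigr),\qquad\phi(z,m)=\Phi(z,\tau(m)).
\]
For $\tau\ge0$, term $\alpha$ has norm at most $(1-C_1\dist(z,\mathcal L_\alpha)-8\tau)_+$. Hence at most one term is nonzero, and (a) and (b) follow.

For (c) we use a difference-of-convex decomposition \cite{Kripfganz,Hempel}, as in the epigraph lifting of \cite{Lofberg}. Each component $\Phi_l$ is built from rational affine functions by sums, differences, and maxima. It can therefore be written effectively as $U_l-V_l$ with $U_l,V_l$ rational, convex, and PWA. Add a common multiple of $\tau$ and a common constant so that both functions are nondecreasing in $\tau$ and nonnegative on $[-1,1]^4\times[0,1]$. They remain convex after the convex function $\tau(m)$ is substituted. Put $h=\sum_l(U_l+V_l)$. Each function $\pm(c_l-U_l+V_l)+h$ is convex, and so is their maximum. Finally, $h$ is bounded on $\Omega$ because $0\le\tau(m)\le1$ there.
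\end{proof}

Choose a rational $\varepsilon>0$ with $\varepsilon(2+h)\le\frac14$ on $\Omega$. In particular, $\varepsilon\le\frac18$. The set $\Z$ is defined by
\begin{subequations}\label{eq:Z}
\begin{align}
&\xi\in\Omega,\qquad\xi^+\in\Omega,\qquad|w|\le1,\qquad\|u\|\le1,\label{eq:Zbox}\\
&|b|,\ \|v\|\le2(1-\|z\|)+w,\qquad|b|\le2(1+m_j)+w\quad(j=1,2),\label{eq:Zgate}\\
&|a|+\tfrac14|d|+\varepsilon\bigl(\|c-\phi(z,m)\|+h(z,m)\bigr)\le1,\label{eq:Zprice}\\
&\|\xi^+-\xi\|\le2(1-w),\label{eq:Zhold}
\end{align}
\end{subequations}
where $\xi^+$ stands for the linear expressions in \eqref{eq:plant}. By Lemma~\ref{lem:phi}(c), $\Z$ is a computable rational polyhedron. This is a chain instance with $\zeta=(\xi,w)$.

Two facts will be used repeatedly. Given \eqref{eq:Zbox}, constraint \eqref{eq:Zprice} holds whenever $|a|\le\frac12$, and constraint \eqref{eq:Zhold} holds whenever $w=0$. Every successor state lies in
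\[
\X_0=\R^4\times\Omega\times\{0\}.
\]
The zero input is admissible on $\X_0$, so $\X_0\subseteq\X$.

The tuning $\mathcal T_i$ has $N=1$, $R_0=I$, no terminal constraint, and the positive-definite terminal weight given by
\begin{equation}\label{eq:P}
\begin{aligned}
x^\T P_ix={}&(y_1+\varepsilon z_i)^2+y_2^2+(y_3+y_4)^2+y_4^2+d^2+w^2\\
&+z^\T z+6z_i^2+(m_1-g^\T z)^2+(m_2+g^\T z)^2.
\end{aligned}
\end{equation}
For an arbitrary tuning, let $p\in\R^4$ be the vector of coefficients of $c$ in $e^\T Q_1Gu$. The \emph{index} of the tuning is the least $i$ with $|p_i|=\|p\|$.

\subsection{Every stabilizing tuning selects a nonhalting machine}

\begin{proposition}[Selection of a machine]\label{prop:select}
If a tuning of index $i$ is globally stabilizing, then $M_i$ does not halt.
\end{proposition}

\begin{proof}
\emph{Step 1: the terminal set does not restrict the first input.}
By Proposition~\ref{prop:necessary}(a), $\pi_0>0$ and feasibility of a plan does not depend on $y$. Let $\xi\in\Omega$. The state $(0,\xi,1)$ belongs to $\X$, as shown by the input
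\[
a=a'=0,\qquad b=d,\qquad c=z,\qquad v=(-g^\T z,\ g^\T z).
\]
At this state, \eqref{eq:Zhold} forces $\xi^+=\xi$. Since \eqref{eq:mpc} is feasible there, every state of $\X_0$ can be steered admissibly into $\X_f$ in $N-1$ steps. Thus every admissible first input extends to a feasible plan.

\emph{Step 2: $\pi_1=0$.}
At a state of $\X_0$, replace $b_0$ by zero in a feasible plan. The first input remains admissible. Among the predicted states, only $y$ and the value of $d$ at stage one change. The latter becomes zero, which relaxes \eqref{eq:Zprice}. The terminal constraint is preserved, by translation invariance if $N\ge2$ and by Step~1 if $N=1$. Proposition~\ref{prop:necessary}(b) therefore gives $\beta=0$.

Suppose that $\pi_1>0$, so that $N\ge2$. After replacing $b_0$ by zero, we can use the room gained in \eqref{eq:Zprice} to replace $a_1$ by $a_1-|b_0|/4$. In total, this moves the plan by $|b_0|$ and lowers $\ell$ by $\pi_1|b_0|/4$. By Lemma~\ref{lem:remote}, the controller applies $b=0$ at all sufficiently remote states, and some trajectory stays remote forever. This contradiction shows that $\pi_1=0$.

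\emph{Step 3: reduction to the first input.}
We now have $Q_te=0$ for $t\ge2$. Hence $\ell(\bu)=\ell_0(u_0)$, where $\ell_0(u)=e^\T Q_1Gu$. The coefficients of $a$ and $c$ in $\ell_0$ are $\pi_0$ and $p$.

Let $u$ be the optimal first input at a state of $\X_0$, and let $\hat u$ be another admissible input. By Step~1, the feasible continuations of $\hat u$ form a nonempty polyhedron. Its constraint matrix is fixed, and the optimal continuation of $u$ violates its inequalities by at most a constant times $\|u-\hat u\|$. Hoffman's theorem \cite{Hoffman} bounds the distance to a nonempty polyhedron by the constraint violation times a constant that depends only on the matrix. Thus $\hat u$ extends to a feasible plan within $C\|u-\hat u\|$ of the optimal plan, with $C$ independent of the state. Lemma~\ref{lem:remote}(a) then gives, for every $\gamma>0$, a $\Gamma$ such that
\begin{equation}\label{eq:greedy}
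\ell_0(u-\hat u)<\gamma\|u-\hat u\|
\end{equation}
for all admissible $\hat u\ne u$ at all $\Gamma$-remote states of $\X_0$.

\emph{Step 4: $\|p\|_1\le\varepsilon\pi_0$.}
Suppose instead that $\gamma=\|p\|_1-\varepsilon\pi_0>0$, and take the corresponding $\Gamma$. Consider a $\Gamma$-remote state of $\X_0$ whose successor satisfies $\|z^+\|<1$ and $m_1^+,m_2^+>-1$. For small $\theta>0$, the replacement
\[
\hat c=c-\theta\sign(p),\qquad\hat a=S_{\varepsilon\theta}(a)
\]
is admissible. It moves $u$ by $\theta$ and lowers $\ell_0$ by at least $\gamma\theta$, contrary to \eqref{eq:greedy}.

Hence the successor of a remote state has $\|z\|=1$ or some $m_j=-1$. In either case, \eqref{eq:Zgate} forces $b=0$ at that successor. Starting with $\|z\|=1$ and with $y$ as in Lemma~\ref{lem:remote}(b), we obtain a trajectory that stays remote forever, a contradiction.

\emph{Step 5: the controller simulates $M_i$.}
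Choose $\sigma=\pm1$ with $\sigma p_i\le0$, and take $\Gamma$ for $\gamma=\varepsilon\pi_0/4$. Suppose that $M_i$ halts. Let $\omega(k)$ be a balanced orbit of $f_{M_i}$, and put $z(k)=\iota_{i\sigma}(\omega(k))$. By \eqref{eq:sum}, we can choose $m(0)$ so that
\[
m(k)\coloneqq m(0)+(1,-1)\sum_{j=1}^kg^\T z(j)\ge0\qquad\text{for all }k.
\]

Consider a $\Gamma$-remote state of $\X_0$ with components $z(k)$ and $m(k)$. Constraint \eqref{eq:Zgate} forces $b=0$ and $v=0$, and Lemma~\ref{lem:phi}(a) gives $\phi=z(k+1)$. Suppose that the optimal input has $\Delta=\|c-\phi\|>0$. The replacement $\hat c=\phi$, $\hat a=a-\varepsilon\Delta$ is admissible and moves $u$ by $\Delta$. Since $\phi_i=\sigma$ and $|c_i|\le1$, we have $p_i(c_i-\phi_i)\ge0$. Since $|p_i|\ge\|p\|_1/4$, it follows that
\[
\ell_0(u-\hat u)=\varepsilon\pi_0\Delta+p^\T(c-\phi)\ge\bigl(\varepsilon\pi_0-\tfrac34\|p\|_1\bigr)\Delta\ge\gamma\Delta.
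\]
This contradicts \eqref{eq:greedy}. Thus the successor has components $z(k+1)$ and $m(k+1)$.

Start from $z(0)$, $m(0)$, $d=w=0$, and $y$ as in Lemma~\ref{lem:remote}(b). By induction, the trajectory has $b=0$ and is remote at all times. This contradiction shows that $M_i$ does not halt.
\end{proof}

\subsection{Every nonhalting machine gives a stabilizing tuning}

We now fix the tuning $\mathcal T_i$. By \eqref{eq:P}, its objective is
\begin{equation}\label{eq:cost}
\begin{aligned}
&a^2+(y_1+y_2+a+\varepsilon c_i)^2+2c^\T c+6c_i^2+\sum_{j=1}^2\bigl(v_j^2+(m_j+v_j)^2\bigr)\\
&\quad+(a')^2+(y_2+y_3+a')^2+2b^2+(y_3+2y_4+b)^2+(y_4+b)^2.
\end{aligned}
\end{equation}
The cross term between $y_1$ and $c_i$ exactly offsets the effect of \eqref{eq:Zprice} along a cone of directions. This lets the controller leave the facets of the other three machines.

\begin{lemma}[The optimal value of $c$]\label{lem:c}
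At a state of $\X_0$, let $u$ be optimal for $\mathcal T_i$. Write $\phi=\phi(z,m)$ and $\Delta=\|c-\phi\|$.
\begin{enumerate}
\item[(a)] If $\phi=0$, then $\|c\|\le\varepsilon|a|/4\le1/32$.
\item[(b)] In all cases, $\|c\|\le\max\{\|\phi\|-\Delta,\ 7/8\}$.
\item[(c)] If $\phi\in\iota_{j\sigma}([-r,r]\times[0,1]^2)$ with $j\ne i$, then $c\ne\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
With the other inputs fixed, $v_j$ is the projection of $-m_j/2$ onto an interval. This interval is the intersection of a symmetric interval with the half-line given by $m_j^+\ge-1$. The half-line can only raise $v_j$, so $m_j+v_j\ge\min\{m_j,0\}$. With $v$ fixed at its optimum, \eqref{eq:Zbox} restricts $c$ to
\[
\mathcal D=\bigl\{c\in[-1,1]^4:\ -1-m_1-v_1\le g^\T c\le1+m_2+v_2\bigr\}.
\]
Thus $0\in\mathcal D$. If $\phi\ne0$, Lemma~\ref{lem:phi}(b) gives $m_1,m_2>-\frac18$. Since $|g^\T c|\le\frac14$ on the cube, $\mathcal D$ is then the whole cube.

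The bound $|a|\le1$ is implied by \eqref{eq:Zprice} and can be dropped. Let $\mu\ge0$ be a Lagrange multiplier for the polyhedral constraint \eqref{eq:Zprice}. Stationarity in $a$ reads
\[
2(y_1+y_2+a+\varepsilon c_i)=-2a-\mu s,
\]
where $s$ is a subgradient of $|a|$. If $\mu>0$, the constraint is active, so $|a|\ge\frac12$ and $s=\pm1$. If $\mu=0$, we may set $s=1$. Substituting this equation into the optimality condition for $c$ shows that $c$ minimizes $q+\frac12\mu\varepsilon\psi$ over $\mathcal D$, where $a$ is held fixed and
\[
q(c)=\sum_{l\ne i}c_l^2+4c_i^2-\varepsilon ac_i,\qquad\psi(c)=\|c-\phi\|-s(c_i-\phi_i)\ge0.
\]

(a) Comparison with the point $0$ gives $q(c)\le0$. Hence $|c_i|\le\varepsilon|a|/4$. For $l\ne i$, it also gives $c_l^2\le\varepsilon ac_i-4c_i^2\le\varepsilon^2a^2/16$.

(b) We may assume that $\phi\ne0$ and $\Delta>0$. For $l\ne i$, replacing $c_l$ by $S_\Delta(\phi_l)$ does not increase $\psi$. It lowers $q$ unless it changes nothing. Hence $c_l=S_\Delta(\phi_l)$ and $|c_l|=(|\phi_l|-\Delta)_+$.

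Suppose that $c_i>7/8$ and $c_i>\phi_i-\Delta$. For small $\theta>0$, replace $c_i$ by $c_i-\theta$ and each other $c_l$ by $S_{\Delta-\theta}(\phi_l)$. The new point lies in the cube and within $\Delta-\theta$ of $\phi$, so $\psi$ does not increase. The change in $q$ is at most
\[
(6-8c_i+\varepsilon)\theta+O(\theta^2)<0,
\]
a contradiction. The case $c_i<-7/8$ is symmetric.

(c) Move from $\phi$ in the direction whose $i$th component is $s$ and whose other components are $-\sign(\phi_l)$. A short step stays in the cube and keeps $\psi=0$. We have $|\phi_j|=1$, while the other moduli lie in $[0.32,0.35]$. The derivative of $q$ in this direction is therefore at most
\[
-2(1+2\cdot0.32)+8\cdot0.35+\varepsilon<0.
\]
So $\phi$ is not the minimizer.
\end{proof}

\begin{proposition}[Stabilization at horizon one]\label{prop:stable}
If $M_i$ does not halt, then $\mathcal T_i$ is globally stabilizing.
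\end{proposition}

\begin{proof}
The problem is feasible on $\X$ by the definition of $\X$. Every trajectory lies in $\X_0$ after one step, so we may start there.

\emph{Step 1: the computation ends.}
Suppose that $\|z\|=1$ at all times. Lemma~\ref{lem:c}(b) then gives $z^+=\phi(z,m)$ and $\|\phi(z,m)\|=1$ at all times. By Lemma~\ref{lem:phi}(b), $z\in\mathcal L$ and $m\ge0$ at all times. By Lemma~\ref{lem:phi}(a), $z$ is the image under some $\iota_{j\sigma}$ of an infinite orbit of $f_{M_j}$. Lemma~\ref{lem:c}(c) gives $j=i$.

Constraint \eqref{eq:Zgate} forces $v=0$. In view of \eqref{eq:plant} and \eqref{eq:sum}, the inequalities $m_1\ge0$ and $m_2\ge0$ bound the partial sums of the orbit from below and from above. The orbit is therefore balanced, contrary to Lemma~\ref{lem:balanced}.

Hence $\|z\|<1$ at some time. Since $\dist(z,\mathcal L)\ge1-\|z\|$, Lemmas~\ref{lem:phi}(b) and~\ref{lem:c}(b) give
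\[
1-\|z^+\|\ge\min\{8(1-\|z\|),\ \tfrac18\}.
\]
After finitely many steps, $\|z\|\le7/8$. From then on, $\phi=0$ and $\|c\|\le\varepsilon|a|/4\le1/32$.

\emph{Step 2: the input $b$ regains its full range.}
Constraint \eqref{eq:Zgate} now allows every $\|v\|\le1$. The choice $v=-\sat(m/2)$ satisfies $m_j+v_j\ge-\frac12$, so it is feasible and hence optimal. Thus
\begin{equation}\label{eq:timers}
m^+=m-\sat(m/2)+(1,-1)\,g^\T c,\qquad|g^\T c|\le1/128.
\end{equation}
Eventually $\|m\|\le\frac12$ at all times, and \eqref{eq:Zgate} allows every $|b|\le1$. By \eqref{eq:cost},
\begin{equation}\label{eq:laws}
b=-\sat\bigl((y_3+3y_4)/4\bigr),\qquad a'=-\sat\bigl((y_2+y_3)/2\bigr).
\end{equation}

\emph{Step 3: convergence.}
For $(y_3,y_4)$ we use a Lyapunov function of the usual Lur'e type. Put $\lambda=(y_3+3y_4)/4$, $s=\sat(\lambda)$, and $\Psi(\lambda)=\int_0^\lambda\sat(\theta)\,d\theta$. Then
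\[
\lambda^+-\lambda=y_4^+/4-s/2.
\]
Since $\Psi$ is convex with $1$-Lipschitz derivative,
\[
\Psi(\lambda^+)-\Psi(\lambda)\le s^+(\lambda^+-\lambda)-\tfrac12(s^+-s)^2.
\]
The nonnegative quantity $W=\Psi(\lambda)+(y_4^+)^2/8$ therefore satisfies
\[
W^+-W\le-\tfrac12ss^+-\tfrac12(s^+-s)^2+\tfrac18(s^+)^2\le-\tfrac14s^2.
\]
Hence $\lambda\to0$. The formula for $\lambda^+-\lambda$ gives $y_4\to0$, and then $y_3\to0$ and $d\to0$. Since $y_2^+=y_2+y_3-\sat((y_2+y_3)/2)$, also $y_2\to0$.

Put $E=y_1+y_2$. The input $a$ is the projection of $-(E+\varepsilon c_i)/2$ onto a symmetric interval of radius at least $\frac12$, and $|\varepsilon c_i|\le|a|/4$. It follows that $aE\le0$ and $\min\{|E|/3,\frac12\}\le|a|\le|E|$. Thus
\begin{equation}\label{eq:y1}
|y_1^+|\le|E|-\min\{|E|/3,\ \tfrac12\}.
\end{equation}
As $y_2\to0$, this gives $y_1\to0$. Then $a\to0$, so $z\to0$, and \eqref{eq:timers} gives $m\to0$.

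\emph{Step 4: Lyapunov stability.}
All inequalities in \eqref{eq:Z} are strict at $(0,0)$. The closed loop is therefore linear near the origin. By \eqref{eq:cost}, it is block triangular there. The block for $(y_3,y_4)$ has trace $5/4$ and determinant $1/2$, so it is Schur stable. The blocks for $y_2$ and $m$ have eigenvalue $1/2$, and those for $d,z,w$ are zero. By \eqref{eq:y1}, the block for $y_1$ has modulus at most $2/3$.
\end{proof}

\begin{proposition}[Every instance is stabilizable]\label{prop:feedback}
For any four machines, the instance has property (i) of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
We have seen that $(0,0)$ is interior to $\Z$ and that all successors lie in $\X_0\subseteq\X$. Define a target input by \eqref{eq:laws} and
\[
a=-\tfrac12\sat(y_1+y_2),\qquad c=0,\qquad v=-\sat(m/2).
\]
Apply its Euclidean projection onto the set of admissible inputs. The projection solves a strictly convex parametric quadratic program, so this feedback is continuous and PWA on $\X$ \cite{Bemporad}.

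On $\X_0$, clipping $b$ and $v$ to the bounds \eqref{eq:Zgate} already makes the target admissible. The projection therefore does only that. Hence $z=0$ after at most two steps. From then on, \eqref{eq:timers} and \eqref{eq:y1} hold with $c=0$, and \eqref{eq:laws} holds once $\|m\|\le\frac12$. Convergence and Lyapunov stability follow as in Steps 3 and 4 of Proposition~\ref{prop:stable}.
\end{proof}

\section{Summary and conclusions}

The freedom to choose the horizon, the quadratic weights, and a polyhedral terminal set does not remove undecidability from constrained linear MPC. For one fixed plant with mixed polyhedral constraints, the existence of a globally stabilizing tuning cannot be decided. Such a tuning also cannot always be computed when it is known to exist. Every instance involved has an explicit stabilizing PWA feedback. With an input box alone, a four-state plant already separates global stabilizability from global stabilizability by \eqref{eq:mpc}.

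The unboundedness of $\X$ is essential. Suppose that $\X$ is bounded and that property (i) of Theorem~\ref{thm:main} holds. Then the finitely many vertices of $\X$ all reach a standard invariant terminal set within some horizon, which linear programming can find. By convexity, the classical design \cite{Mayne} with that horizon is stabilizing on all of $\X$. Our results also treat $\Z$ as given and the cost as having the form \eqref{eq:mpc}. They do not exclude designs that tighten the stage constraints, use other costs, or let the horizon depend on the state.

In our undecidable instances, $\X$ is a proper subset of the state space. We do not know whether the tuning problem is decidable under input constraints alone. Theorem~\ref{thm:box} shows that any criterion for that case must go beyond stabilizability and the spectral radius of the plant.

\end{document}
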